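# The Price of Almost-Sure Safety in Versatile Reinforcement Learning Is Θ(log³ T)

Claude

*Autonomous unpublished manuscript*

## Abstract

A versatile safe reinforcement learning (RL) agent takes a cost threshold as input, but it meets that threshold only in expectation. We determine how much reward must be given up to meet it in every episode. We consider constrained Markov decision processes with one constraint, horizon $T$, a zero-cost fallback action and bias span $D$. The state space is arbitrary, and no mixing or nondegeneracy is assumed. We introduce Threshold Feedback Control (TFC), which changes the agent's threshold input $O(\log T)$ times in expectation and never exceeds the budget. Averaged over thresholds, it loses $O(D\log^3T)$ reward against the best policy that is safe only in expectation. A matching lower bound holds for every almost-surely safe policy. With $N$ behavior policies the average loss is $\tilde O(D+T/N^2)$, which is also tight up to logarithms. The main tool is a proof that optimality alone forces the cost to concentrate at typical Lagrange multipliers.

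## 1 Introduction

Safe RL usually maximizes reward under a bound on expected cost [2]. Yao et al. [1] proposed training one *versatile* agent that serves a whole interval of thresholds without retraining. They train it for expected cost, but evaluate it by the violation within each episode, averaged over thresholds. These two notions of safety can be far apart. Suppose one self-loop has reward and cost $1$, and another has reward and cost $0$. Choosing a loop once, by a biased coin, is optimal in expectation and can overspend by an amount linear in the horizon.

We ask what it costs to make a versatile agent safe in every episode. There are two obstacles.

**(1) Costs need not concentrate.** Fast rates for hard budgets are known mainly for independent arrivals, where the cost of $n$ steps fluctuates by $\sqrt n$. In a communicating MDP, even an optimal policy can mix arbitrarily slowly.

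**(2) Feedback is not free.** Each change of policy can lose reward of the order of the bias span. A controller that aims at polylogarithmic loss can afford only polylogarithmically many changes.

TFC has one module for each obstacle. The first bounds the volatility of each policy using only the reward–cost frontier. The second uses these bounds to decide when, and how far, to move the threshold input. Our contributions are as follows.

**1. Optimality implies concentration.** The cost of $n$ steps of a Lagrangian-optimal policy fluctuates by $O(\sqrt{Dn}\log T)$, in root mean square over the multiplier (Theorem 1).

**2. The price of almost-sure safety is $\Theta(D\log^3T)$.** TFC is safe at every threshold and attains this loss on average (Theorem 2). In the worst case no policy does better (Theorem 3).

**3. About $\sqrt T$ behavior thresholds are necessary and sufficient for polylogarithmic loss.** Versatility is needed even for one known target, since any bounded number of policies loses a power of $T$ (Propositions 1 and 2).

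## 2 Related Work

**Safe RL.** The safety analysis in [1] bounds the expected violation, assuming critics of finite rank that are nearly polynomial in the threshold. Hard budgets can be enforced by adding the remaining budget to the state [3, 4]. That approach solves a larger problem, whereas we bound the gap between the two problems. For communicating MDPs, Ross and Varadarajan [5] treat sample-path constraints in the long-run limit. The closest architecture to ours is that of Calvo-Fullana et al. [6], who update the input of a multiplier-conditioned policy during deployment. They obtain asymptotic feasibility, with a per-step reward gap proportional to the step size. Learning unknown dynamics [7] is a separate source of regret, which we do not study.

**Online resource allocation.** With independent arrivals and regularity conditions, hard budgets cost $\Theta(\log T)$ [8, 9, 10], and a first-order method attains this rate [11]. The conditions can be weakened against a hindsight benchmark [12, 13]. Re-solving $O(\log T)$ times appears in [14]. We know of no earlier polylogarithmic bound that is uniform over MDPs of bounded span.

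**Techniques.** The dyadic martingale decomposition in Appendix A follows Maxwell and Woodroofe [16] and Peligrad and Utev [17]. Deducing concentration at typical parameters from convexity is an idea from spin-glass theory [18]. Our lower bounds use martingale multipliers, as in stochastic programming duality [19]. The rate $N^{-2}$ for approximating a convex curve is classical [20].

## 3 Problem Formulation

### 3.1 Expected and Almost-Sure Constraints

A constrained MDP (CMDP) has Borel state and action spaces and an initial state $s_1$. A time-homogeneous kernel draws $(r_t,c_t,s_{t+1})$ given $(s_t,a_t)$, with $r_t,c_t\in[0,1]$. Policies may be randomized and history-dependent. An episode has $T$ steps. A threshold $\epsilon\in[\epsilon_L,1]$, with $\epsilon_L>0$, gives the budget $\epsilon T$. Define

$$\mathrm{OPT}(\epsilon)=\sup\Big\{\mathbb E_\pi\sum_{t\le T}r_t:\ \mathbb E_\pi\sum_{t\le T}c_t\le\epsilon T\Big\},\qquad \mathrm{Reg}(\epsilon)=\mathrm{OPT}(\epsilon)-\mathbb E\sum_{t\le T}r_t .$$

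A policy is *almost-surely safe* if $\sum_{t\le T}c_t\le\epsilon T$ with probability one. The following assumption ensures that one exists.

**Assumption 1 (Fallback).** A known action has zero cost in every state.

Throughout, $\Lambda=2/\epsilon_L$ and $L=1+\lfloor\log_2T\rfloor$. The letter $C$ denotes absolute constants.

### 3.2 Versatile Agents

For a *price* $\lambda\in\mathbb R$, let $V_n^\pi(s;\lambda)=\mathbb E_{\pi,s}\sum_{t\le n}(r_t-\lambda c_t)$ and $V_n^*=\sup_\pi V_n^\pi$.

**Assumption 2 (Versatile agent with span $D$).** We are given $D\ge1$, stationary policies $(\pi_\lambda)_{\lambda\in[0,\Lambda]}$, and a convex, nonincreasing, 1-Lipschitz function $F:[0,\Lambda]\to[0,1]$. For all $s$, all $\lambda\in[0,\Lambda]$ and all $n\le T$,

$$nF(\lambda)-D\le V_n^{\pi_\lambda}(s;\lambda)\le V_n^*(s;\lambda)\le nF(\lambda)+D.\tag{1}$$

Every finite weakly communicating CMDP has such an agent. Take $F(\lambda)$ to be the optimal average of $r-\lambda c$, take $\pi_\lambda$ greedy in the optimality equation [21], and telescope. Then $D$ is any bound on the spans of the optimal biases. For example, $(1+\Lambda)$ times the diameter suffices [22]. Learned agents are covered too: a residual $\eta$ in the optimality equation adds $\eta T$ to $D$.

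Extend $F$ to a convex function on $\mathbb R$ by setting $F(\lambda)=F(0)-\lambda$ for $\lambda<0$ and $F(\lambda)=F(\Lambda)$ for $\lambda>\Lambda$. Since $c_t\in[0,1]$, the last inequality of (1) then holds for all real $\lambda$. Prices and thresholds are linked by

$$\Gamma=\{(\lambda,y):\ \lambda\in[0,\Lambda],\ -y\in\partial F(\lambda)\}.$$

This is a compact monotone curve from $(0,1)$ to $(\Lambda,0)$. For all but countably many $\lambda$ the second coordinate is unique, and we call it $y(\lambda)$.

The reward–cost frontier is $J(y)=\min_\lambda[F(\lambda)+\lambda y]$, and the minimum is attained at $\lambda$ whenever $(\lambda,y)\in\Gamma$. So $\pi_\lambda$ plays the role of the threshold-conditioned policy $\pi(\cdot|y)$ of [1]. We do not assume that it meets the threshold $y$.

## 4 Method

TFC uses $F$, $D$ and the observed costs. It treats the policies as black boxes and never inspects the state.

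### 4.1 Volatility from the frontier

Suppose that, from some state, $\pi_\lambda$ spent much less than its nominal rate. At a slightly higher price it would then beat the optimum. Overspending is excluded in the same way by a lower price. The strength of this argument depends on the curvature of $F$.

For $k\ge1$, let $w_k(\lambda)$ be the unique $w>0$ with

$$F(\lambda+w)+F(\lambda-w)-2F(\lambda)=D/k .$$

Define the *volatility*

$$\sigma(\lambda)=1+9D\sum_{k\in\{1,2,4,\dots\},\ k\le T}\frac1{\sqrt k\,w_k(\lambda)} .$$

**Theorem 1 (Optimality implies concentration).** *Under Assumption 2, $\sigma$ is continuous. For every $(\lambda,y)\in\Gamma$, every state $s$ and every $n\le T$,*

$$\mathbb E_{\pi_\lambda,s}\max_{t\le n}\Big(\sum_{i\le t}(c_i-y)\Big)^2\le\sigma(\lambda)^2\,n.\tag{2}$$

*Moreover,*

$$\Big(\int_0^\Lambda\sigma(\lambda)^2\,d\lambda\Big)^{1/2}\le\sqrt\Lambda+26\sqrt D\,L.\tag{3}$$

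The proof is in Appendix A. Individual prices can be very volatile. In particular, all thresholds inside a flat piece of the frontier share one optimal price, and its volatility can be of order $\sqrt T$. The controller must therefore be willing to avoid the optimal price.

### 4.2 Cruising and correcting

Fix $\epsilon$ and a point $(\lambda^*,\epsilon)\in\Gamma$. The controller keeps a balance $X$, initially $0$, and adds $\epsilon-c_t$ to it at each step. It works in rounds. For a round that starts with $n$ steps remaining, put

$$u_q=\frac{64\cdot2^q}{\sqrt n}\quad(q\ge0),\qquad \rho=\min_{(\lambda,y)\in\Gamma}\max\{u_0\,\sigma(\lambda),\ |y-\epsilon|\}.$$

To *run* $(\lambda,y)$ is to follow $\pi_\lambda$. A run is cut short by an *alarm* as soon as $|\sum(c_t-y)|>4\sigma(\lambda)\sqrt n$, where the sum is over the steps of that run. A round proceeds as follows.

1. **Quit.** If $\rho>\epsilon$, use the fallback for the rest of the episode.
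2. **Cruise.** Among the minimizers defining $\rho$, take one whose price is closest to $\lambda^*$. Run it for $\lfloor n/8\rfloor$ steps or until an alarm.
3. **Correct.** While $|X|>1$, perform stages $q=0,1,\dots$. In stage $q$, walk along $\Gamma$ from $(\lambda^*,\epsilon)$, toward $(0,1)$ if $X>0$ and toward $(\Lambda,0)$ if $X<0$.
   - Let $(\lambda_q,y_q)$ be the first point with $|y_q-\epsilon|=u_q\sigma(\lambda_q)$. Run it until $|X|\le1$ or an alarm.
   - If there is no such point, the stage is *terminal*. If $X>0$, reset $X$ to $0$ and put $\lambda_q=0$. If $X<0$, use the fallback until $|X|\le1$ and put $\lambda_q=\Lambda$.

A correction thus uses the nearest policy whose drift dominates its noise. After each alarm it demands twice the margin.

### 4.3 Theoretical analysis

**Theorem 2 (Almost-sure safety at polylogarithmic price).** *Under Assumptions 1 and 2, TFC is almost-surely safe for every $\epsilon\in[\epsilon_L,1]$. It changes policy at most $CL$ times in expectation, and*

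$$\mathrm{Reg}(\epsilon)\le B(\epsilon):=C\int_0^\Lambda\min\Big\{\frac{\sigma(\lambda)^2}{|y(\lambda)-\epsilon|},\ \sigma(\lambda)\sqrt T\Big\}\,d\lambda+CDL+\Lambda .\tag{4}$$

*This bound satisfies*

$$\int_{\epsilon_L}^1B(\epsilon)\,d\epsilon\le C\,(DL^3+\Lambda L).\tag{5}$$

The proof is in Appendix B.

**Remark 1 (Individual thresholds).** Fix $\epsilon_L$. By Markov's inequality, the regret is $O(DL^3/p)$ outside a set of thresholds of measure $p$. By (3) and (4), it is $O(\sqrt{DT}\,L+DL)$ at every threshold.

Exceptional thresholds are unavoidable (cf. [15]). Suppose an offer with reward and cost $1$ arrives with probability $1/2$ at each step, and $\epsilon=1/2$. Then $\mathrm{OPT}=T/2$, while a safe policy earns at most $\mathbb E\min\{\mathrm{Bin}(T,\frac12),T/2\}=T/2-\Theta(\sqrt T)$.

Next we bound the number of behavior policies, called the $\epsilon$-sample complexity in [1].

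**Proposition 1 (Finitely many behavior thresholds).** *Under Assumptions 1 and 2, for every even $N$ there are at most $N$ policies $\pi_\lambda$, chosen from $F$ alone, with the following property. Using only these policies and the fallback, TFC is almost-surely safe at every threshold, and its regret integrated over $[\epsilon_L,1]$ is at most*

$$C\,(D+\Lambda T/N^2)\,L^3+C\Lambda L .$$

The proof is in Appendix C.

## 5 Optimality

This section answers two questions. (1) Can any safe policy beat $D\log^3T$? (2) Could fewer behavior policies do as well?

### 5.1 Three logarithms are necessary

**Theorem 3 (Matching lower bound).** *There are absolute constants $c_0,T_0>0$ such that the following holds for all $T\ge T_0$ and $1\le D\le T^{1/8}$. There is a CMDP satisfying Assumptions 1 and 2 in which, for every $\epsilon\in[\frac14,\frac12]$, every almost-surely safe policy has*

$$\mathrm{Reg}(\epsilon)\ge c_0\,D\log^3T .$$

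The proof is in Appendix D. The policy may know the model and use the entire history. The frontier of the instance is exactly quadratic near these thresholds, which is the case where independent arrivals give $\log T$.

The two extra logarithms come from memory. Each random shock returns on $\Theta(\log T)$ time scales, always too weakly to pay for a change of policy. The echoes add up to a variance of order $D\log^2T$ per step. Absorbing this variance before the deadline costs one more logarithm.

### 5.2 Versatility is necessary

Consider the CMDP with one state and actions $a\in[0,1]$, with reward $a-a^2/2$ and a Bernoulli$(a)$ cost. It satisfies both assumptions with $D=1$. An *$N$-policy controller* chooses at each step either the fallback $a=0$ or one of $N$ fixed stationary policies.

**Proposition 2 (Few policies pay polynomially).** *Fix any $N$ policies in this CMDP. Every almost-surely safe $N$-policy controller satisfies:*

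*(a) $\mathrm{Reg}(\epsilon)\ge T/(512N^2)$ for at least half of the thresholds in $[\frac14,\frac12]$;*

*(b) $\mathrm{Reg}(\epsilon)\ge2^{-14}\,T^{1/(2N+1)}-1$ for every threshold in $[\frac14,\frac12]$.*

The proof is in Appendix E. Part (a) and Theorem 3 show that Proposition 1 is tight up to logarithms. By (b), polylogarithmic regret needs $\Omega(\log T/\log\log T)$ policies, even if they are designed for a single known threshold.

## 6 Conclusion

A versatile agent trained for expected cost can be made safe in every episode by moving its threshold input a few times. For a fixed range of thresholds, the worst-case average price is $\Theta(D\log^3T)$, whatever the state space or mixing time.

The result has limitations. It treats one constraint and needs a fallback action. It takes the agent and its frontier as given, and its constants are not tuned for practice. Our controller relies on the ordering of a one-dimensional frontier, and the price for several constraints remains open.

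## Appendix A. Proof of Theorem 1

**The integral bound.** The slope of the extended $F$ increases from $-1$ to $0$. So $\nu=F''$ is a probability measure on $[0,\Lambda]$, and

$$F(\lambda+w)+F(\lambda-w)-2F(\lambda)=\int(w-|\lambda-z|)_+\,\nu(dz).\tag{6}$$

The right side is continuous and unbounded in $w$, and strictly increasing once positive. Hence $w_k$ is well defined. The right side does not decrease when $(\lambda,w)$ is replaced by $(\lambda',w+|\lambda-\lambda'|)$. Hence $w_k$ is 1-Lipschitz, and $\sigma$ is continuous.

Divide (6) at $w=w_k(\lambda)$ by $w_k(\lambda)^2$ and integrate:

$$\frac Dk\int_{\mathbb R}\frac{d\lambda}{w_k(\lambda)^2}=\int\nu(dz)\int_{\mathbb R}\frac{(w_k(\lambda)-|\lambda-z|)_+}{w_k(\lambda)^2}\,d\lambda .$$

Fix $z$ and let $w=w_k(z)$. By the Lipschitz property, the numerator is at most $w$. Where it is positive, $w_k(\lambda)\ge\max\{|\lambda-z|,\,w-|\lambda-z|\}\ge\max\{|\lambda-z|,\,w/2\}$. The inner integral is therefore at most $w\int\max\{|t|,w/2\}^{-2}dt=8$.

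Put $b_k(\lambda)=3D/w_k(\lambda)$. We have shown that $\int b_k^2/k\,d\lambda\le72D$. Since $\sigma=1+3\sum_kb_k/\sqrt k$ and the sum has $L$ terms, Minkowski's inequality gives (3).

**Conditional means.** Fix $(\lambda,y)\in\Gamma$, a state $s$ and $k\le T$. Let $m=\mathbb E_{\pi_\lambda,s}\sum_{t\le k}(c_t-y)$. For every real $\lambda'$,

$$V_k^{\pi_\lambda}(s;\lambda')=V_k^{\pi_\lambda}(s;\lambda)-(\lambda'-\lambda)(m+ky).$$

By (1),

$$-(\lambda'-\lambda)\,m\le k\,[F(\lambda')-F(\lambda)+(\lambda'-\lambda)y]+2D .$$

Take $\lambda'=\lambda\pm w_k(\lambda)$. The two brackets are nonnegative by convexity, and they sum to $D/k$. So $|m|\le b_k:=b_k(\lambda)$ from every state.

**The maximal inequality.** Let $S_t=\sum_{i\le t}(c_i-y)$, and let $\mathcal F_t$ be the history up to and including $s_{t+1}$. For dyadic $k$, define

$$Y_{k,j}=\mathbb E[S_{jk}-S_{(j-1)k}\mid\mathcal F_{(j-1)k}],\qquad P_k(t)=\sum_{j\le\lfloor t/k\rfloor}Y_{k,j}.$$

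The Markov property gives $|Y_{k,j}|\le b_k$ for $k\le T$. For $t\le n$,

$$S_t=(S_t-P_1(t))+\sum_{k\le n\text{ dyadic}}(P_k(t)-P_{2k}(t)).$$

The first term is a martingale whose increments have variance at most $1/4$. By Doob's inequality, its maximum modulus has $L^2$ norm at most $\sqrt n$.

The difference $P_k(t)-P_{2k}(t)$ consists of at most one leftover term $Y_{k,j}$, plus

$$\sum_{j\le\lfloor t/2k\rfloor}\big(Y_{k,2j}-\mathbb E[Y_{k,2j}\mid\mathcal F_{2k(j-1)}]\big).$$

The summands are martingale differences with second moments at most $b_k^2$. So the maximum modulus of $P_k-P_{2k}$ has $L^2$ norm at most $b_k+2b_k\sqrt{n/2k}\le3b_k\sqrt{n/k}$. Summing over $k$ gives (2). ∎

## Appendix B. Proof of Theorem 2

### B.1 Length of a round and safety

Consider a round that starts with $n$ steps remaining and does not quit. It starts with $|X|\le1$. Since $64/\sqrt n\le\rho\le\epsilon$, we have $n\ge4096/\epsilon^2$. Throughout a run, including its last step,

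$$\Big|\sum(c_t-y)\Big|\le4\sigma(\lambda)\sqrt n+1\le5\sigma(\lambda)\sqrt n.\tag{7}$$

The cruise point satisfies $|y-\epsilon|\le\rho$ and $1\le\sigma(\lambda)\sqrt n\le n\rho/64$. So the change $\Delta X$ over the cruise satisfies

$$1+|\Delta X|\le n\rho\,(1/8+6/64)\le n\rho/4.\tag{8}$$

Let $x_q$ be $|X|$ at the start of stage $q$, let $x_{q+1}$ be its value at the end, and let $t_q$ be the duration. Put $v_{-1}=\rho$, and $v_q=|y_q-\epsilon|$ for nonterminal stages.

The definition of $\rho$ gives $v_0\ge\rho$. Since $u_q$ increases, the points $(\lambda_q,y_q)$ move outward along $\Gamma$, so $v_q$ is nondecreasing. A stage with $u_q>1$ is terminal, so there are finitely many stages. A step changes $X$ by at most $1$, so $X$ never takes the opposite sign during a correction.

For a nonterminal stage, (7) gives $x_{q+1}\le x_q-v_qt_q+5\sigma(\lambda_q)\sqrt n$. Dividing by $v_q=u_q\sigma(\lambda_q)$,

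$$t_q+\frac{x_{q+1}}{v_q}\le\frac{x_q}{v_{q-1}}+\frac{5n}{64\cdot2^q}.$$

The same holds if the stage is cut at any intermediate step. By (8) and induction,

$$t_0+\dots+t_{q-1}+\frac{x_q}{v_{q-1}}\le\frac n4+\frac{10n}{64}\le\frac n2.\tag{9}$$

A terminal reset takes no time. A terminal fallback stage takes at most $x_q/\epsilon$ steps. This is at most $x_q/v_{q-1}$, because $\rho\le\epsilon$ and $|y-\epsilon|\le\epsilon$ on that side of $\Gamma$. So the round ends within $5n/8$ steps, with $|X|\le1$.

Each round takes at least one step, so the controller eventually quits. If it quits at once, it is safe. Otherwise it quits after some step $t$ with $T-t\ge\frac38\cdot4096/\epsilon^2\ge1/\epsilon$. Resets only lower $X$, so the total cost is at most $\epsilon t+1\le\epsilon T$.

### B.2 Regret decomposition

Let $J=J(\epsilon)=F(\lambda^*)+\lambda^*\epsilon$. Then $J\le F(0)\le1$, and so $\lambda^*\le1/\epsilon\le\Lambda/2$. By (1), $\mathrm{OPT}(\epsilon)\le TJ+D$.

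Under $\pi_\lambda$, every stopping time $\tau\le T$ satisfies

$$\mathbb E\sum_{t\le\tau}(r_t-\lambda c_t-F(\lambda))\ge-2D.$$

To see this, write the sum as the sum over $t\le T$ minus the sum over $\tau<t\le T$, and apply (1) to both.

Call each cruise and each stage a *segment*. Since $J\le F(\lambda)+\lambda\epsilon$, a run at price $\lambda$ satisfies, conditionally on its past,

$$\mathbb E\sum(J-r_t)\le\lambda\,\mathbb E\,\Delta X+2D .$$

This also holds for terminal stages. A reset has no steps and price $0$. A fallback step has $J-r_t\le1\le\Lambda\epsilon$.

The changes $\Delta X$ of all segments sum to at most $1$. Let $n_{\rm quit}$ be the number of steps remaining when the controller quits. Then

$$\mathrm{Reg}(\epsilon)\le D+\Lambda+\mathbb E\,n_{\rm quit}+\mathbb E\sum_{\rm segments}\big[(\lambda-\lambda^*)\Delta X+2D\big].\tag{10}$$

### B.3 The cost of one round

Write $v(\lambda)=|y(\lambda)-\epsilon|$ and

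$$I(u)=\int_0^\Lambda u\,\sigma(\lambda)\,\mathbf 1\{v(\lambda)\le u\sigma(\lambda)\}\,d\lambda .$$

We charge the terms of (10) to $I$.

*Quitting.* Suppose $\rho>\epsilon$. Almost every $\lambda\in(\lambda^*,\Lambda)$ has $v(\lambda)\le\epsilon<\rho$, and hence $u_0\sigma(\lambda)\ge\rho>\epsilon$. So $I(u_0)\ge\epsilon\Lambda/2\ge1$, and $n_{\rm quit}=n\le nI(u_0)$.

*Cruising.* Almost every $\lambda$ strictly between $\lambda^*$ and the cruise price has $v(\lambda)\le\rho$, by monotonicity. Such a price is not a minimizer, so $u_0\sigma(\lambda)>\rho$. By (8), the cruise contributes at most $nI(u_0)$ to $\sum(\lambda-\lambda^*)\Delta X$.

*Correcting.* Put $\lambda_{-1}=\lambda^*$. Since the prices move outward, summation by parts gives

$$\sum_q(\lambda_q-\lambda^*)\Delta X_q=\sum_q|\lambda_q-\lambda^*|\,(x_q-x_{q+1})\le\sum_q|\lambda_q-\lambda_{q-1}|\,x_q .$$

Almost every $\lambda$ strictly between $\lambda_{q-1}$ and $\lambda_q$ was passed by the walk of stage $q$, so $v(\lambda)<u_q\sigma(\lambda)$. It also satisfies $v_{q-1}\le u_q\sigma(\lambda)$. For $q\ge1$ this follows from $v_{q-1}\le v(\lambda)$, and for $q=0$ from the definition of $\rho$. By (9), $x_q\le nv_{q-1}$. So the $q$-th term is at most $nI(u_q)$.

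Each run lasts at most $n$ steps. By (2), it raises an alarm with conditional probability at most $1/16$. Hence stage $q$ is reached with conditional probability at most $16^{-q}$, and a round has fewer than three segments in expectation. The conditional expected contribution of a round to (10), whether or not it quits, is at most

$$2\sum_{q\ge0}16^{-q}\,nI(u_q)+6D.\tag{11}$$

### B.4 Summing over rounds

Consider the rounds that start with $n\in[2^j,2^{j+1})$. A completed cruise uses at least $2^j/8$ steps, so at most eight of these rounds complete their cruise. Each non-quitting round does so with conditional probability at least $15/16$. The expected number of these rounds is therefore at most ten. There are $L$ values of $j$, which proves the bound on policy changes.

For such $n$,

$$nI(u_q)\le C\,2^q\int_0^\Lambda\sigma(\lambda)\,2^{j/2}\,\mathbf 1\{2^{j/2}v(\lambda)\le64\cdot2^q\sigma(\lambda)\}\,d\lambda .$$

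Sum the geometric series over $j$ with $2^j\le T$. The result is at most $C4^q\int\sigma\min\{\sigma/v,\sqrt T\}\,d\lambda$. Since $\sum_q(4/16)^q<\infty$, (10) and (11) give (4).

Finally, $\sigma\ge1$ implies, for every $y\in[0,1]$,

$$\int_0^1\min\Big\{\frac{\sigma^2}{|y-\epsilon|},\ \sigma\sqrt T\Big\}d\epsilon\le2\sigma^2\int_0^1\min\{1/v,\sqrt T\}\,dv=\sigma^2(2+\ln T).$$

Tonelli's theorem and (3) give (5). ∎

## Appendix C. Proof of Proposition 1

Cut $[0,\Lambda]$ at the multiples of $2\Lambda/N$ and at the $(2j/N)$-quantiles of $\nu$, for $1\le j<N/2$. This gives at most $N$ intervals. Each has length at most $2\Lambda/N$, and its interior has $\nu$-mass at most $2/N$.

Let $\lambda$ lie in an interval with midpoint $\mu$. By (6), $F(\lambda)+F(2\mu-\lambda)-2F(\mu)\le2\Lambda/N^2$. The value of a fixed policy is affine in the price, so (1) gives

$$V_n^{\pi_\mu}(s;\lambda)=2V_n^{\pi_\mu}(s;\mu)-V_n^{\pi_\mu}(s;2\mu-\lambda)\ge nF(\lambda)-3D-2\Lambda T/N^2 .$$

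Thus the midpoint policies satisfy Assumption 2 with $3D+2\Lambda T/N^2$ in place of $D$. Apply Theorem 2. ∎

## Appendix D. Proof of Theorem 3

### D.1 The instance

Let $K$ be the largest power of two not exceeding $D$. Let $\mathcal K$ be the set of powers of two in $[K,T^{1/4}]$. Its size $\ell$ satisfies $\frac18\log_2T\le\ell\le L$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, with $\xi_t$ revealed after step $t$. For each $k\in\mathcal K$, divide time into consecutive blocks of length $k$. Let $\zeta_{k,t}\in\{-1,0,1\}$ be the sign of the sum of the $\xi$'s in the block preceding the block of $t$. It is $0$ in the first block. Put

$$g_t=\frac1{32}\sum_{k\in\mathcal K}\sqrt{K/k}\;\zeta_{k,t},\qquad\text{so that }|g_t|\le\tfrac18 .$$

Actions are $a\in[0,\frac34]$. Step $t$ is *settled* if $a_t$ was also used in each of the preceding $K$ steps. Define

$$c_t=a_t(1+g_t),\qquad r_t=\tfrac12\mathbf 1\{\text{settled}\}+\tfrac12a_t^2+(\tfrac34-a_t)\,c_t .$$

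Both lie in $[0,1]$, and $a=0$ is a fallback. The state records the time modulo $\max\mathcal K$, the last $2\max\mathcal K$ signs (initially zeros), the previous action, and how long it has been held (capped at $K$).

For $\lambda\ge0$, put $x=(\frac34-\lambda)_+$ and $F(\lambda)=\frac12+\frac12x^2$. Let $\pi_\lambda$ always play $x$. For $\lambda\le\frac34$, direct expansion gives

$$r_t-\lambda c_t-F(\lambda)=-\tfrac12(a_t-x)^2+(x-a_t)a_tg_t-\tfrac12\mathbf 1\{\text{unsettled}\}.\tag{12}$$

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and all of the policy's internal randomness. Then $a_t$, $g_t$ and $c_t$ are $\mathcal F_{t-1}$-measurable.

### D.2 The span is small

We claim that for every policy, every starting state, every $n$ and every $\lambda\in[0,\frac34]$,

$$\mathbb E\sum_{t\le n}(r_t-\lambda c_t-F(\lambda))\le\frac K4-\frac14\,\mathbb E\sum_{t\le n}(a_t-x)^2.\tag{13}$$

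Let $\tau_0\le\tau_1\le n$ be stopping times, and let $m=\mathbb E[\tau_1-\tau_0\mid\mathcal F_{\tau_0}]$. By symmetry, $\mathbb E[\zeta_{k,t}\mid\mathcal F_i]=0$ whenever $t>i+2k$. Write a sum over $(\tau_0,\tau_1]$ as the difference of sums over $(\tau_0,n]$ and $(\tau_1,n]$. This shows that the conditional mean of $\sum_{\tau_0<t\le\tau_1}\zeta_{k,t}$ is at most $4k$ in absolute value. It is also at most $m$. Splitting the scales at $k=m/4$ gives two geometric series, each at most $7\sqrt m$, so

$$\Big|\mathbb E\Big[\sum_{\tau_0<t\le\tau_1}g_t\ \Big|\ \mathcal F_{\tau_0}\Big]\Big|\le\frac{\sqrt K}{32}\sum_{k\in\mathcal K}\frac{\min\{4k,m\}}{\sqrt k}\le\frac12\sqrt{Km}.\tag{14}$$

Let $e_t$ be the right side of (12) plus $\frac14(a_t-x)^2$. An unsettled step has $e_t\le g_t^2-\frac12\le-\frac14$.

The settled steps form stretches $(\tau_0,\tau_1]$, possibly empty. Here $\tau_0$ is a time at which some action $a$ has just been held for $K$ steps, or $\tau_0=0$ if this is already so at the start. The time $\tau_1$ is the last step, up to $n$, before that action changes. Both are stopping times, because actions are predictable. By (14), the conditional mean of $\sum e_t$ over a stretch is at most

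$$-\tfrac14(a-x)^2m+\tfrac12|a-x|\sqrt{Km}\le K/4 .$$

Every stretch except possibly the first is preceded by its own $K$ unsettled steps, which contribute at most $-K/4$. This proves (13).

Inequality (13) gives the upper bound in (1) for $\lambda\le\frac34$. It extends to larger $\lambda$, since costs are nonnegative and $F$ is constant there. Under $\pi_\lambda$, the sum of $r_t-\lambda c_t-F(\lambda)$ is at least $-K/2$ on every path. So Assumption 2 holds.

### D.3 Every safe policy loses

Fix $\epsilon\in[\frac14,\frac12]$ and $\lambda=\frac34-\epsilon\ge\frac14$, so that $x=\epsilon$. From the initial state, $\mathbb Eg_t=0$. Always playing $\epsilon$ is therefore feasible in expectation, and

$$\mathrm{OPT}(\epsilon)\ge T(F(\lambda)+\lambda\epsilon)-K/2.$$

Take an almost-surely safe policy. Put $d_t=a_t-\epsilon$ and $U=\epsilon T-\sum_tc_t\in[0,T]$. By (13),

$$\mathrm{Reg}(\epsilon)\ge\tfrac14\,\mathbb E\sum_td_t^2+\tfrac14\,\mathbb EU-K.\tag{15}$$

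Let $A=\sqrt K\,\ell/64$, $\beta=A/32$, $n_0=\lceil T^{3/4}\rceil$ and $H=\sum_{n_0<n\le T}1/n$. Define the martingale

$$Y_t=\sum_{i\le\min\{t,\,T-n_0\}}\frac{\beta\,\xi_i}{T-i+1}.$$

Then $\mathbb EY_{t-1}^2\le\beta^2/\max\{T-t+1,n_0\}$, so $\sum_t\mathbb EY_{t-1}^2\le\beta^2(H+1)$. Also $\mathbb EY_T^4\le3\beta^4/n_0^2$.

Since $0\le U\le T$ and $(|Y_T|-\frac14)_+\le64Y_T^4$,

$$\tfrac14U\ge-Y_TU-64\,TY_T^4=Y_T\sum_t\big(d_t(1+g_t)+\epsilon g_t\big)-64\,TY_T^4 .$$

Predictability gives $\mathbb E[Y_Td_t(1+g_t)]=\mathbb E[Y_{t-1}d_t(1+g_t)]$. Moreover, $\frac14d_t^2+Y_{t-1}d_t(1+g_t)\ge-2Y_{t-1}^2$. Substituting into (15),

$$\mathrm{Reg}(\epsilon)\ge\epsilon\,\mathbb E\Big[Y_T\sum_tg_t\Big]-2\beta^2(H+1)-\frac{192\,T\beta^4}{n_0^2}-K.\tag{16}$$

It remains to bound the covariance. Let $W_k$ be a sum of $k$ independent signs. Then $\mathbb E|W_k|\ge\sqrt k/2$, by Hölder's inequality and $\mathbb EW_k^4\le3k^2$. For $i\le T-n_0$, the $k$-block following the block of $i$ lies inside the episode. At each of its $k$ steps, $\mathbb E[\xi_i\zeta_{k,t}]=\mathbb E|W_k|/k$. At all other steps this covariance vanishes. Hence

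$$\mathbb E\Big[\xi_i\sum_tg_t\Big]=\frac1{32}\sum_{k\in\mathcal K}\sqrt{K/k}\;\mathbb E|W_k|\ge A .$$

So the first term of (16) is at least $A\beta H/4$. For large $T$ we have $H\ge\frac15\ln T\ge1$. We also have $192\,T\beta^4/n_0^2\le1$, because $K\le T^{1/8}$ and $\ell\le L$. Therefore

$$\mathrm{Reg}(\epsilon)\ge\frac{A^2H}{128}-\frac{A^2H}{256}-K-1\ge c_0\,D\log^3T$$

for $T\ge T_0$. ∎

## Appendix E. Proof of Proposition 2

Let $p_t$ be the mean action of the policy chosen at step $t$. Put $d_t=p_t-\epsilon$ and $U=\epsilon T-\sum_tc_t\ge0$. Always playing $\epsilon$ is feasible in expectation. The reward is a concave quadratic with slope $1-\epsilon\ge\frac12$ at $\epsilon$. Hence

$$\mathrm{Reg}(\epsilon)\ge\tfrac12\,\mathbb E\sum_td_t^2+\tfrac12\,\mathbb EU.\tag{17}$$

The quantity $|d_t|$ has at most $N+1$ possible values, one of which is $\epsilon$. Let $\delta$ be the smallest. Then $\mathrm{Reg}(\epsilon)\ge T\delta^2/2$.

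**(a)** The thresholds in $[\frac14,\frac12]$ with $\delta<1/(16N)$ have total length at most $1/8$.

**(b)** Let $\theta_t\ge0$ be predictable, and suppose $Y_t=\sum_{i\le t}\theta_i(c_i-p_i)$ satisfies $|Y_T|\le\frac12$. Then $\frac12U\ge Y_T\sum_t(c_t-\epsilon)$. Also

$$\mathbb E[Y_T(c_t-\epsilon)]=\mathbb E[Y_{t-1}d_t+\theta_tp_t(1-p_t)],\qquad p_t(1-p_t)\ge\tfrac3{16}-|d_t|.$$

So (17) gives

$$\mathrm{Reg}(\epsilon)\ge\sum_t\mathbb E\Big[\tfrac12d_t^2-(|Y_{t-1}|+\theta_t)|d_t|+\tfrac3{16}\theta_t\Big].\tag{18}$$

Let $R=1+\mathrm{Reg}(\epsilon)$. Suppose $T^{-1/2}\le u<v\le1$ and no possible value of $|d_t|$ lies in $(u,v)$. We claim that $v\le2^{14}Ru$.

This is trivial if $u>1/32$. Otherwise let $n=\lfloor1/(512u^2)\rfloor$, so that $1/(1024u^2)\le n\le T$. Set $\theta_t=2uv$ in the last $n$ steps, as long as $|Y|$ has not exceeded $v/16$, and $\theta_t=0$ otherwise. Then $|Y_{t-1}|+\theta_t\le v/8$ for all $t$. By Kolmogorov's inequality, $|Y|$ ever exceeds $v/16$ with probability at most $256nu^2\le\frac12$.

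In each of the last $n$ steps, the first two terms in (18) sum to at least $-uv/8$, whether $|d_t|\le u$ or $|d_t|\ge v$. The third has mean at least $3uv/16$. Earlier steps contribute nonnegative terms. So $\mathrm{Reg}(\epsilon)\ge nuv/16\ge v/(2^{14}u)$, which proves the claim.

Start from $u=\max\{\delta,T^{-1/2}\}\le2\sqrt{R/T}$. Apply the claim successively to the at most $N$ larger values of $|d_t|$. This gives

$$\tfrac14\le\epsilon\le2\,(2^{14}R)^N\sqrt{R/T},$$

and hence $R\ge2^{-14}\,T^{1/(2N+1)}$. ∎
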